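\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}_\sigma}
\newcommand{\Gmin}{G_{\min}}
\newcommand{\bPhi}{\overline{\Phi}}
\begin{document}
\title{Worst Case Valuation of Stablecoin Governance under Bounded Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst Case Valuation of Stablecoin Governance}
\institute{}
\maketitle

\begin{abstract}
Huo et al.\ compute the equilibrium fee revenue of stablecoin governance at a constant collateral volatility $\sigma$ and use it to test for governance attacks. We determine how far their results extend when $\sigma$ is only an upper bound. The collateral price is a continuous martingale whose law is known to the players, and the vaults' participation constraint is slack. We characterize the lowest equilibrium revenue exactly, through a mean field default cascade, and construct a price process that attains it. For all parameters, this process yields strictly less than the closed form and has a continuum of equilibria. If the closed form equilibrium is overcollateralized and has interest rate $\delta^\ast$, then at least a fraction $1/(1+e^{\delta^\ast})$ of its revenue is retained. This is asymptotically sharp: at any fixed collateral factor below one, the worst case fraction tends to $1/2$ as $\sigma\to\infty$.
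\end{abstract}

\section{Introduction}

The holders of a stablecoin's governance token (GOV) collect interest from vaults, and they can also vote to seize the vaults' collateral. They refrain when the interest is worth more. Huo, Klages-Mundt, Minca, M\"unter and Wind \cite{huo} make this comparison explicit for log-normal collateral. They give conditions for a unique equilibrium interest rate, and a formula with which a participant can check that an attack is unprofitable.

A participant who uses this formula needs a volatility, and the natural precaution is to enter an upper bound. We ask whether this precaution is safe, and how large the error can be if it is not.

{\it Related work.}
The game in \cite{huo} builds on the capital structure models of \cite{stablecoins2} and the attack in \cite{gudgeon}. Later papers study dynamic control of a peg \cite{strohmeyer}, attacks on fee governance in exchanges \cite{hajjar}, and stress tests for proof-of-stake security \cite{penna}. We know of no work that bounds equilibrium governance revenue over a class of price models. The closest result is due to Roesler and Szentes \cite{rs}. They show that a monopolist's profit is minimized, among all mean-preserving contractions of a given law, by one with unit-elastic demand. That demand curve also appears here. However, a volatility bound is more restrictive than their convex order constraint, and we show that the bound obtained from convex order can be too low by an unbounded factor.

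{\it Bounded volatility.}
We use the uncertain volatility model of \cite{alp,lyons}. For a convex payoff, such as the collateral shortfall, the Black--Scholes value at the highest volatility is an upper bound \cite{ejs}. This suggests that the precaution above is safe. But equilibrium revenue is a maximum over digital payoffs, with the strike chosen by GOV after the model is fixed. It is neither the value of a convex payoff nor of any single fixed payoff.

{\it Default cascades.}
Our worst case solves the systemic risk equation of Nadtochiy and Shkolnikov \cite{ns}, with a deterministic starting point and with exposure parameter $1$, the endpoint of their range. We solve it by monotone iteration, as \cite{crs} do for the closely related supercooled Stefan problem. Kim and Kim \cite{kk} connect that problem to optimal Brownian stopping under a density constraint, whereas we constrain tail probabilities and impose a deadline. We also borrow the differential inequality for stopped potentials from the theory of Root's embedding \cite{root,gor}, and the method of images for boundary crossing \cite{lerche}.

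{\it This paper.}
Section~\ref{sec:model} states the game of \cite{huo} for bounded volatility, with a known return law and a slack participation constraint. In Section~\ref{sec:analysis}, Theorem~\ref{thm:exact} identifies the worst case. Theorem~\ref{thm:lower} bounds the loss relative to an overcollateralized closed form equilibrium by the factor $1+e^{\delta^\ast}$. Theorem~\ref{thm:sharp} shows that this factor is asymptotically sharp at large volatility, and that the loss is unbounded without overcollateralization. Section~\ref{sec:attack} gives the resulting necessary and sufficient condition for incentive security.

\section{Model}\label{sec:model}

Table~\ref{tab} lists the notation. The parameters $N,b,\beta,\sigma$ are positive. We write $\phi$ and $\bPhi$ for the standard normal density and tail, and $h=\phi/\bPhi$ for the hazard rate.

\begin{table}\centering
\caption{Notation}\label{tab}
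\begin{tabular}{|l|l|}
\hline
Variable & Definition\\
\hline
$N$, $X$ & Initial value and gross return of the collateral\\
$F$, $\beta$ & Stablecoins issued, and the largest permitted $F/N$\\
$\delta$ & Interest rate set by GOV\\
$b$, $\theta$ & Rate earned on borrowed funds, and $\theta=1-e^{-b}$\\
$\sigma$, $T$ & Volatility bound, and $T=\sigma^2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Collateral returns.}
Let $\XX$ be the class of returns
\[
X=\exp\Big(\int_0^1\sigma_u\,dW_u-\frac12\int_0^1\sigma_u^2\,du\Big),\qquad 0\le\sigma_u\le\sigma,
\]
where $W$ is a Brownian motion in some filtration and $(\sigma_u)$ is progressively measurable. Put $Y_t=e^{W_t-t/2}$. By the Dambis--Dubins--Schwarz time change \cite{ks}, the laws in $\XX$ are those of $Y_\tau$ for stopping times $\tau\le T$. We use this representation throughout. Constant volatility is the case $X=Y_T$.\footnote{The log-return in \cite{huo} is described as centered, but the shortfall and issuance formulas there, Eqs.~(5) and (8), are those of a return with mean one. We follow the formulas. Multiplying $X$ by a constant $c$ amounts to replacing $(N,\beta)$ by $(cN,\beta/c)$.}

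\paragraph{Vaults' perspective.}
Both players know the law of $X$. After observing $\delta$, the vault solves
\begin{equation}\label{eq:vault}
\max_{0\le F\le\beta N}\quad N+F(e^b-e^\delta)-(e^b-1)\,\E\big[Fe^\delta-NX\big]_+ .
\end{equation}
It takes the largest maximizer, $F(\delta)$, so that ties favor GOV. We assume that its outside utility is at most $N$, the value of holding the collateral. The participation constraint of \cite{huo} then holds automatically.

\paragraph{GOV's perspective.}
GOV moves first. Its equilibrium revenue per period is
\[
G(X)=\max_\delta\ F(\delta)(e^\delta-1),
\]
and any maximizer is an equilibrium rate. We compare
\[
G^\ast=G(Y_T)\qquad\text{and}\qquad \Gmin=\inf_{X\in\XX}G(X).
\]

\section{Stackelberg Equilibrium Analysis}\label{sec:analysis}

We change variables to $k=Fe^\delta/N$, the debt per unit of collateral, and $s=(1-e^{-\delta})/\theta$. Call a pair $(s,k)$ of nonnegative numbers \emph{feasible} if
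\[
s\le\PP[X\ge k]\qquad\text{and}\qquad k(1-\theta s)\le\beta .
\]
GOV then acts as a monopolist who posts the price $k$ to a buyer with value $X$, subject to a price cap that depends on revenue. Proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Governance choice]\label{prop:price}
We have $G(X)=\theta N g(X)$, where $g(X)$ is the maximum of $sk$ over feasible pairs. Each maximizing pair gives an equilibrium rate. For $\rho>0$ and $K_\rho=\beta+\theta\rho$:
\begin{enumerate}
\item[(a)] $g(X)\le\rho$ if and only if $k\,\PP[X>k]\le\rho$ for all $k<K_\rho$;
\item[(b)] if $k\,\PP[X>k]\ge\rho$ for some $k\le K_\rho$, then $g(X)\ge k\,\PP[X>k]$.
\end{enumerate}
\end{proposition}

The next proposition restates the solution of \cite{huo} in these variables, including the case in which the collateral constraint binds. Let
\[
z_k=\frac{\log k}{\sigma}+\frac\sigma2,\qquad S(k)=\PP[Y_T>k]=\bPhi(z_k).
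\]

\begin{proposition}[Closed form]\label{prop:closed}
Define $k_\beta$ by $k_\beta(1-\theta S(k_\beta))=\beta$ and $k_\sigma$ by $h(z_{k_\sigma})=\sigma$. For $X=Y_T$ the equilibrium is unique and is given by
\[
k^\ast=\min(k_\beta,k_\sigma),\quad s^\ast=S(k^\ast),\quad e^{-\delta^\ast}=1-\theta s^\ast,\quad G^\ast=\theta Ns^\ast k^\ast .
\]
Any one of the following conditions implies $k^\ast\le1$:
\[
\beta\le e^{-b},\qquad \sigma<2\phi(0),\qquad \beta<\tfrac12(1+e^{-b})e^{-\sigma^2/2}.
\]
\end{proposition}

\subsection{The Exact Worst Case}

A \emph{floor} is a continuous nondecreasing function $f:[0,T]\to(0,\infty)$ with $f(0)<1$. Put
\[
\tau_f=\inf\{t\le T: Y_t\le f(t)\},\qquad Z_f=Y_{\tau_f\wedge T},
\]
with $\inf\emptyset=\infty$. The return $Z_f\in\XX$ has full volatility until the price meets the floor and none afterwards. A price that has fallen to the floor therefore never recovers.

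To hold $g$ down to a level $\rho\in(0,1)$, we want a floor whose height times its survival probability is always $\rho$. This suggests the iteration
\begin{equation}\label{eq:iter}
\ell_0^\rho(t)=\rho,\qquad \ell_{n+1}^\rho(t)=\frac{\rho}{\PP[\tau_{\ell_n^\rho}>t]} .
\end{equation}
The iterates are floors that increase with $n$. Their limit $\ell^\rho:[0,T]\to[\rho,\infty]$ is the \emph{cascade} at level $\rho$. Stopped paths raise the floor, which stops further paths, so the cascade may become infinite. It is well behaved if it does not.

\begin{lemma}[Regularity of the cascade]\label{lem:cascade}
Suppose $\ell=\ell^\rho$ has $\ell(T)<\infty$. Then $\ell$ is a floor and $\ell(t)\,\PP[\tau_\ell>t]=\rho$ on $[0,T]$. The function $k\,\PP[Z_\ell>k]$ equals $\rho$ on $[\rho,\ell(T)]$, and is log-concave in $\log k$ on $[\ell(T),\infty)$.
\end{lemma}

The second lemma compares a floor with every other model in the class.

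\begin{lemma}[Spread comparison]\label{lem:spread}
For every floor $f$ and every $X\in\XX$ there is a $k_0\in[f(0),f(T)]$ such that
\[
\int_{k_0}^k\PP[X>x]\,dx\ \ge\ \int_{k_0}^k\PP[Z_f>x]\,dx\qquad\text{for all }k\ge f(T).
\]
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $\rho_\ast=\Gmin/(\theta N)$. For all $N,b,\beta,\sigma>0$ the following hold.
\begin{enumerate}
\item[(i)] For $\rho\in(0,1)$, we have $\rho\le\rho_\ast$ if and only if $\ell^\rho(\sigma^2)\le\beta+\theta\rho$.
\item[(ii)] $0<\Gmin<G^\ast$.
\item[(iii)] The infimum $\Gmin$ is attained by $Z_\ell$ with $\ell=\ell^{\rho_\ast}$. For this return, there is a $\delta_0<b$ such that every $\delta\in[\delta_0,b]$ is an equilibrium rate.
\end{enumerate}
\end{theorem}

So no restriction on $b$, $\beta$ or $\sigma$ extends the uniqueness theorem of \cite{huo} to all of $\XX$, or makes $G^\ast$ a lower bound on revenue.

The conclusion about revenue does not rely on zero volatility. Replacing $\sigma_u$ by $\max(\sigma_u,\varepsilon)$ gives returns $X_\varepsilon\to Z_\ell$ in probability. Limits of feasible pairs are feasible, so $G(X_\varepsilon)\to\Gmin$.

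\subsection{Comparison with the Closed Form}

\begin{assumption}\label{ass}
The closed form equilibrium is overcollateralized: $k^\ast\le1$.
\end{assumption}

This says that debt including interest is at most the initial collateral value. The last two conditions in Proposition~\ref{prop:closed} are Assumptions 1 and 2 of \cite{huo}, so either of those implies ours.

Under Assumption~\ref{ass}, any loss comes from the dependence of volatility on the price. Indeed, $\PP[Y_t\ge k^\ast]$ is nonincreasing in $t$, so $(s^\ast,k^\ast)$ remains feasible for $Y_\tau$ whenever $\tau$ is independent of $W$. To control the dependent case, we trap the cascade below an explicit curve.

\begin{lemma}[Bound on the cascade]\label{lem:half}
If $0<K\le1$ and $0<\rho\le\frac12KS(K)$, then $\ell^\rho(T)\le K$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, every $X\in\XX$ satisfies
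\[
G(X)\ \ge\ \frac{G^\ast}{1+e^{\delta^\ast}} .
\]
\end{theorem}

Since $\delta^\ast<b$, the denominator is below $2.06$ when $b\le0.05$, whatever the volatility. An exponential floor shows that it cannot be replaced by any constant below $2$.

\begin{theorem}\label{thm:sharp}
Fix $b$ and let $\sigma\to\infty$.
\begin{enumerate}
\item[(i)] If $\beta<1$ is fixed, then Assumption~\ref{ass} holds for large $\sigma$, $\delta^\ast\to0$, and $\Gmin/G^\ast\to\frac12$.
\item[(ii)] If $\sigma^{-2}\log\beta\to\kappa\in[0,\frac12)$, then $\limsup\Gmin/G^\ast\le\frac12-\kappa$. In particular, without Assumption~\ref{ass} the ratio has no positive lower bound.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:convex}
The convex order argument of \cite{rs} shows that $\rho=g(X)$ satisfies
\begin{equation}\label{eq:convex}
\E\min(Y_T,k)\le\rho\big(1+\log(k/\rho)\big)\qquad(\rho\le k\le K_\rho).
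\end{equation}
At moderate volatility this can be stronger than Theorem~\ref{thm:lower}. For $\sigma=0.8$, $\beta=2/3$ and $b=0.05$, it bounds $\Gmin/G^\ast$ below by approximately $0.84$. It gives no uniform bound, however. For fixed $b$, fixed $\beta<1$ and large $\sigma$, it allows a ratio of $17/\sigma^2$, while the true ratio tends to $1/2$.
\end{remark}

\section{Governance Attack Vector}\label{sec:attack}

We keep the attack criterion of \cite{huo}. An adversary holds a share $\zeta$ of GOV tokens and discounts with factor $r$. At an outside cost $\alpha$, it can seize a share $\gamma$ of the collateral, worth $\gamma N\E X=\gamma N$ in expectation. The attack is unprofitable when revenue per period is at least
\[
D=\frac{(1-r)(\gamma N-\alpha)}{\zeta}.
\]
Call the system \emph{secure under $X$} if $G(X)\ge D$. Otherwise the attack is profitable at every interest rate. The closed form test is $G^\ast\ge D$. Since $0<g(X)\le1$, the system is always secure if $D\le0$ and never secure if $D>\theta N$. Our theorems give the following directly.

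\begin{corollary}\label{cor}
Let $0<D<\theta N$ and $\rho=D/(\theta N)$. The system is secure under every $X\in\XX$ if and only if
\begin{equation}\label{eq:secure}
\ell^{\rho}(\sigma^2)\le\beta+D/N .
\end{equation}
Under Assumption~\ref{ass}, a sufficient condition is $G^\ast\ge(1+e^{\delta^\ast})D$.
\end{corollary}

Condition \eqref{eq:secure} replaces a search over all price models by a single cascade. When it fails, some finite iterate in \eqref{eq:iter} already violates it, and that iterate is the floor of a model in which the attack is profitable.\footnote{Step 2 in the proof of Theorem~\ref{thm:exact} gives revenue at most $D$. For strict inequality, run the same number of iterations at a slightly smaller $\rho$; the violation persists by the continuity shown in Step 3.}

The gap between the two tests is never empty. Take $\alpha=0$ and $\gamma=1$, and choose $r$ so that $\Gmin<D<G^\ast$. The closed form test passes, yet the attack is profitable under a return whose volatility never exceeds $\sigma$. By Theorem~\ref{thm:sharp}, for each $c<2$ this can happen at large $\sigma$ even when $G^\ast\ge cD$.

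\section{Conclusion}

Entering an upper bound on volatility into the closed form valuation overstates worst case governance revenue. The exact worst case is a price that stops moving when it meets a cascade. For an overcollateralized equilibrium, a designer can keep the closed form and apply the margin $1+e^{\delta^\ast}$, and no constant margin below two works for all volatilities.

These guarantees concern a GOV that knows the return law and sets its rate accordingly. They do not cover price jumps or a binding participation constraint. We also leave open whether the margin $1+e^{\delta^\ast}$ can be lowered to exactly $2$.

\appendix

\section{Derivative Analysis}\label{app:deriv}

\subsection{Sensitivity of the Stopped Shortfall}

For a stopping time $\tau\le T$, let $P_\tau(t,k)=\E[k-Y_{t\wedge\tau}]_+$. This function is continuous, is nondecreasing in $t$, and has $\partial_{kk}P_\tau(t,\cdot)$ equal to the law of $Y_{t\wedge\tau}$. For $\chi\in C_c^\infty(0,\infty)$, It\^o's formula applied to $x\mapsto\int[k-x]_+\chi(k)\,dk$ gives
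\[
\int\big(P_\tau(t,k)-P_\tau(0,k)\big)\chi(k)\,dk=\frac12\int_0^t\E\big[Y_u^2\chi(Y_u);\,u<\tau\big]\,du .
\]
Hence, as distributions on $(0,T)\times(0,\infty)$,
\begin{equation}\label{eq:pde}
\partial_tP_\tau-\tfrac12k^2\partial_{kk}P_\tau=-\tfrac12k^2\,\PP[Y_\tau\in dk,\ \tau\le t]\ \le\ 0 .
\end{equation}

\subsection{Sensitivities of the Hazard Rate}

The function $h$ increases from $0$ to $\infty$, with $h(z)>z$ everywhere and $h(z)\sim z$ as $z\to\infty$. Sampford \cite{sampford} proved that $h'<1$ and $h''>0$ on $\mathbb{R}$. Written out, with $h=h(z)$, these say
\begin{equation}\label{eq:sampford}
h(h-z)<1,\qquad (h-z)(2h-z)>1 .
\end{equation}

\subsection{Sensitivities along the Comparison Curve}\label{app:curve}

Given constants $\lambda,\omega_T>0$, define the following functions of $t\in(0,T]$:
\begin{align*}
\omega&=\sqrt{\omega_T^2+\log(T/t)}, & z&=\lambda\sqrt t-\omega, & y&=z\sqrt t-t/2,\\
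a&=(\lambda-1)\sqrt t, & v&=z+a+1/\omega, & \Gamma&=a^2+a/\omega+1/\omega^2,\\
q&=\bPhi(z)-\frac{\phi(z)}{\lambda\sqrt t}, & J&=\frac{e^y\omega\phi(z)}{2t}, & \Psi&=e^yq .
\end{align*}
Note that $\Gamma>0$ and $J>0$. A dot denotes $d/dt$. From $2t\dot\omega=-1/\omega$ and $2t\dot z=\lambda\sqrt t+1/\omega$ we get
\begin{equation}\label{eq:first}
\dot q=-\frac{\omega\phi(z)}{2t},\qquad \dot y=\frac{v}{2\sqrt t},\qquad \ddot y=\frac{\omega+\omega^{-3}}{4t^{3/2}},\qquad \dot\Psi=\dot y\,\Psi-J .
\end{equation}
Using $\lambda\sqrt t=z+\omega$ and $\sqrt t=z+\omega-a$,
\[
2t\,\frac{\dot J}{J}=v\sqrt t-\omega^{-2}-z\big(\lambda\sqrt t+1/\omega\big)-2=a\omega-1-\Gamma .
\]
Therefore, wherever $v>0$,
\begin{equation}\label{eq:ratio}
2t\,\frac{d}{dt}\log\frac{\dot y}{J}=\frac{\omega+\omega^{-3}}{v}+1+\Gamma-a\omega\ >\ \omega\Big(\frac1v+\frac{1+\Gamma}{\omega}-a\Big).
\end{equation}

\section{Proofs}\label{app:proofs}

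\noindent\textbf{Proposition \ref{prop:price}}
\begin{proof}
Rates $\delta\le0$ earn no positive revenue. For $\delta>0$, the objective \eqref{eq:vault} equals
\[
N+N(e^b-1)\int_0^k\big(\PP[X>x]-s\big)\,dx ,
\]
the constraint is $k(1-\theta s)\le\beta$, and revenue is $\theta Nsk$. If $\delta>b$, then $s>1$ and the vault takes $k=0$. If $\delta\in(0,b]$, the objective is concave, and its left derivative has the sign of $\PP[X\ge k]-s$. The vault then takes the largest $k$ for which $(s,k)$ is feasible. The feasible set is compact, which proves the first two claims.

For (b), take $s=\PP[X>k]$. Then $k\le\beta+\theta\rho\le\beta+\theta sk$, so $(s,k)$ is feasible. This also gives the ``only if'' part of (a). Conversely, let $(s,k)$ be feasible with $sk>\rho$. Then $(\rho/s)(1-\theta s)<\beta$, that is, $\rho/s<K_\rho$. Any $k'$ strictly between $\rho/s$ and $\min(k,K_\rho)$ has $k'\,\PP[X>k']\ge k's>\rho$. \qed
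\end{proof}

\noindent\textbf{Proposition \ref{prop:closed}}
\begin{proof}
Raising $s$ relaxes the collateral constraint, so $s=S(k)$ at an optimum. Since $k(1-\theta S(k))$ is increasing, the constraint becomes $k\le k_\beta$. The derivative of $\log(kS(k))$ with respect to $\log k$ is $1-h(z_k)/\sigma$. It is positive below $k_\sigma$ and negative above it, so $k^\ast$ is the unique maximizer.

The first condition suffices because $k_\beta\le\beta e^b$. The second says $\sigma<h(0)$, which gives $k_\sigma<e^{-T/2}$. For the third, $k^\ast\ge e^{-T/2}$ would give $s^\ast\le1/2$ and hence $\beta\ge e^{-T/2}(1-\theta/2)=\frac12(1+e^{-b})e^{-T/2}$. \qed
\end{proof}

\noindent\textbf{Three facts about floors}
\smallskip

\noindent(F1) \emph{For a floor $f$, the function $t\mapsto\PP[\tau_f>t]$ is positive, continuous and equal to $1$ at $t=0$.} Positivity follows from the full support of Wiener measure, and continuity from $\PP[\tau_f=t]\le\PP[Y_t=f(t)]=0$. By induction, the $\ell_n^\rho$ are floors with $\ell_n^\rho(0)=\rho$, and they are nondecreasing in both $n$ and $\rho$.

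\smallskip
\noindent(F2) \emph{If floors $f_j$ increase pointwise to a floor $f$, then $\PP[\tau_{f_j}>t]\downarrow\PP[\tau_f>t]$.} On $\{\tau_f\le t\}$ we have $\tau_f<t$ almost surely. By the strong Markov property, there is then almost surely a $u\in(\tau_f,t)$ with $Y_u<f(\tau_f)\le f(u)$. So $\tau_{f_j}\le t$ for large $j$.

\smallskip
\noindent(F3) \emph{If $k\in[f(0),f(T)]$ and $t$ is the last time with $f(t)=k$, then $\{Z_f>k\}=\{\tau_f>t\}$.} This holds because $Z_f=f(\tau_f)$ when $\tau_f\le T$, and $Z_f>f(T)$ otherwise.

\medskip
\noindent\textbf{Lemma \ref{lem:cascade}}
\begin{proof}
As an increasing limit of floors, $\ell$ is nondecreasing and left-continuous. Put
\[
A_t=\bigcap_n\{\tau_{\ell_n}>t\},\qquad H_t(k)=k\,\PP[A_t,\ Y_t>k].
\]
By \eqref{eq:iter}, $\PP[A_t]=\rho/\ell(t)$.

\emph{Step 1: log-concavity.} Let $t>0$. Given $\log Y_t=x$, we have $\log Y_u=B_u+ux/t$ for $u\le t$, where $B$ is a Brownian bridge from $0$ to $0$. The event $A_t$ is defined by linear inequalities in $(B,x)$, so it is a convex set of such pairs. Gaussian measures on path space are log-concave \cite{borell}, and therefore $\pi_t(x)=\PP[A_t\mid\log Y_t=x]$ is log-concave. The density $p_t$ of $\log Y_t$ on $A_t$ is $\pi_t$ times a normal density, so it is log-concave, and so is its tail integral \cite{prekopa}. Thus $H_t(k)$ is log-concave in $\log k$.

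Moreover, $H_t$ cannot equal $\rho$ on an interval. That would give $p_t(x)=\rho e^{-x}$ on an interval, where $\pi_t$ would then be strictly log-convex.

\emph{Step 2: if $t<T$ and $H_t(k)>\rho$, then $\ell(t+)\le k$.} For small $\varepsilon>0$, the event $E=A_t\cap\{\min_{[t,t+\varepsilon]}Y>k\}$ has $k\,\PP[E]>\rho$. In particular $\ell_0=\rho<k$. If $\ell_n(t+\varepsilon)\le k$, then $E\subset\{\tau_{\ell_n}>t+\varepsilon\}$, and so $\ell_{n+1}(t+\varepsilon)\le\rho/\PP[E]<k$. By induction, $\ell(t+\varepsilon)\le k$.

\emph{Step 3: continuity.} Since $H_0(k)=k$ for $k<1$, Step 2 gives $\ell(0+)=\rho$. Suppose that $\ell(t)<\ell(t+)$ for some $t\in(0,T)$. On $A_t$ we have $Y_t\ge\ell(t)$, so $H_t(\ell(t))=\rho$. On $A_{t+\varepsilon}$ we have $Y_t\ge\ell(t+)$ by path continuity, so
\[
H_t(\ell(t+))\ge\ell(t+)\lim_{\varepsilon\downarrow0}\PP[A_{t+\varepsilon}]=\rho .
\]
Log-concavity gives $H_t\ge\rho$ on $(\ell(t),\ell(t+))$, and Step 2 gives $H_t\le\rho$ there. This contradicts Step 1, so $\ell$ is a floor.

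By (F2), $\{\tau_\ell>t\}$ and $A_t$ agree up to a null set, which gives $\ell(t)\PP[\tau_\ell>t]=\rho$. By (F3), $k\,\PP[Z_\ell>k]=\rho$ on $[\rho,\ell(T)]$. For $k\ge\ell(T)$ this function equals $H_T(k)$, and Step 1 applies. \qed
\end{proof}

\noindent\textbf{Lemma \ref{lem:spread}}
\begin{proof}
Write $X=Y_\tau$ and $\Delta=P_\tau-P_{\tau_f\wedge T}$. A path stopped by the floor by time $t$ lies at or below $f(t)$. So \eqref{eq:pde} gives
\[
\partial_t\Delta\le\tfrac12k^2\partial_{kk}\Delta\qquad\text{on }\Omega=\{0<t<T,\ k>f(t)\}.
\]
Also $\Delta(0,\cdot)=0$. By put--call parity, $|\Delta(t,k)|\le\E[Y_T-k]_+$, which tends to $0$ as $k\to\infty$.

In the variable $\log k$ the inequality has constant coefficients, so it is preserved by mollification. Apply the weak maximum principle to mollifications of $\Delta$ on $\{\varepsilon\le t\le T-\varepsilon,\ e^\varepsilon f(t)\le k\le1/\varepsilon\}$. Remove the mollification and let $\varepsilon\to0$. By continuity,
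\[
\Delta\le M:=\max_{0\le t\le T}\Delta(t,f(t))\qquad\text{on }\overline\Omega,
\]
where we used $M\ge\Delta(0,f(0))=0$.

Let $t_0$ attain $M$ and put $k_0=f(t_0)$. For $t\ge t_0$, the variable $[k_0-Y_{t\wedge\tau_f}]_+$ does not depend on $t$, because paths still moving at $t_0$ stay at or above $k_0$. Since $P_\tau$ is nondecreasing in $t$, for every $k\ge f(T)$ we have
\[
\Delta(T,k_0)\ge\Delta(t_0,k_0)=M\ge\Delta(T,k).
\]
Finally, $\Delta(T,k)-\Delta(T,k_0)=\int_{k_0}^k(\PP[Z_f>x]-\PP[X>x])\,dx$. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:exact}}
\begin{proof}
With $k=\min(\beta,1/2)$ and $s=\PP[\min_{[0,T]}Y\ge k]>0$, the pair $(s,k)$ is feasible for every $X\in\XX$. Hence $0<\rho_\ast\le s^\ast k^\ast<1$. Call $\rho\in(0,1)$ \emph{subcritical} if $\ell^\rho(T)\le K_\rho$.

\emph{Step 1: a subcritical $\rho$ is at most $\rho_\ast$.} Write $\ell=\ell^\rho$ and suppose $g(X)<\rho$. By Proposition~\ref{prop:price}(b) and Lemma~\ref{lem:cascade},
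\[
\PP[X>x]<\rho/x=\PP[Z_\ell>x]\qquad\text{for }x\in[\rho,\ell(T)].
\]
By right-continuity, $\PP[X>x]<\PP[Z_\ell>x]$ on $[\rho,k]$ for some $k>\ell(T)$. This contradicts Lemma~\ref{lem:spread}.

\emph{Step 2: any other $\rho$ is at least $\rho_\ast$.} Some iterate $f=\ell_n^\rho$ has $f(T)>K_\rho$. For $\rho\le k<K_\rho$ and $t$ as in (F3),
\[
k\,\PP[Z_f>k]=\rho\,\ell_n^\rho(t)/\ell_{n+1}^\rho(t)\le\rho .
\]
The same bound is trivial for $k<\rho$. Proposition~\ref{prop:price}(a) gives $g(Z_f)\le\rho$.

\emph{Step 3: $\rho_\ast$ is subcritical.} By Step 2, every $\rho<\rho_\ast$ is subcritical. By (F2) and induction on $n$, the map $\rho\mapsto\ell_n^\rho(t)$ is left-continuous. Hence $\ell_n^{\rho_\ast}(T)\le K_{\rho_\ast}$ for all $n$. This proves (i). From now on, $\ell=\ell^{\rho_\ast}$.

\emph{Step 4: strict loss.} With positive probability, $Y$ meets the floor and still ends above $\ell(T)$. So $\ell(T)S(\ell(T))>\ell(T)\PP[\tau_\ell>T]=\rho_\ast$. Proposition~\ref{prop:price}(b) gives $g(Y_T)>\rho_\ast$, which proves (ii).

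\emph{Step 5: attainment.} Suppose $g(Z_\ell)>\rho_\ast$. Then $k\,\PP[Z_\ell>k]>\rho_\ast$ for some $k<K_{\rho_\ast}$. By Lemma~\ref{lem:cascade}, $k>\ell(T)$, and log-concavity gives $x\,\PP[Z_\ell>x]>\rho_\ast$ on $(\ell(T),k]$. Thus
\[
\eta:=\int_{\ell(T)}^k\Big(\PP[Z_\ell>x]-\frac{\rho_\ast}{x}\Big)dx>0 .
\]
Choose $X\in\XX$ with $g(X)\le\rho_\ast+\varepsilon$. Then $\PP[X>x]\le(\rho_\ast+\varepsilon)/x$ for $x\le k$, and Lemma~\ref{lem:spread} yields $\eta\le\varepsilon\log(k/\rho_\ast)$. This fails for small $\varepsilon$, so $g(Z_\ell)=\rho_\ast$.

For each $k\in[\rho_\ast,\ell(T)]$, the pair $(\rho_\ast/k,k)$ is feasible for $Z_\ell$ and hence optimal. The corresponding rates $-\log(1-\theta\rho_\ast/k)$ fill an interval $[\delta_0,b]$. It is nondegenerate because $\ell(T)=\rho_\ast/\PP[\tau_\ell>T]>\rho_\ast$. \qed
\end{proof}

\noindent\textbf{Lemma \ref{lem:half}}
\begin{proof}
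Write $h_K=h(z_K)$, and note that $K\le1$ means $2z_K\le\sigma$. We use the functions of Appendix~\ref{app:curve} with
\[
\lambda=2h_K/\sigma,\qquad \omega_T=2h_K-z_K>0 .
\]
Then $z(T)=z_K$, $y(T)=\log K$ and $q(T)=S(K)/2$, so $\Psi(T)\ge\rho$. Since $\dot q<0$, both $q$ and $\Psi$ are positive on $(0,T]$. We also have
\begin{equation}\label{eq:aT}
a(T)=2h_K-\sigma\le2(h_K-z_K).
\end{equation}

\emph{Step 1: a survival bound.} We claim that
\begin{equation}\label{eq:survival}
\PP\big[\log Y_u>y(u)\text{ for all }u\in(0,t]\big]\ge q(t).
\end{equation}
Put $U_u=W_u-\lambda u$ and $\phi_u(x)=\phi(x/\sqrt u)/\sqrt u$. The condition at time $u$ reads $U_u>-\omega(u)\sqrt u$. Along this boundary, $\phi_u$ has the constant value $C=\phi(\omega_T)/\sigma$.

Given $U_t=x$, the process $U$ is a Brownian bridge from $0$ to $x$. For $u<u'$, its backward transition density from $x'$ to $x''$ is $\phi_u(x'')\phi_{u'-u}(x'-x'')/\phi_{u'}(x')$. Hence $C/\phi_u(U_u)$ is a positive martingale as $u$ decreases through $(0,t]$. If $x>-\omega(t)\sqrt t$ and the condition fails at some time, this martingale reaches $1$. By the maximal inequality, that has probability at most $C/\phi_t(x)$. So the left side of \eqref{eq:survival} is at least
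\[
\int_{-\omega\sqrt t}^\infty\phi_t(x+\lambda t)\Big(1-\frac{C}{\phi_t(x)}\Big)dx
=\bPhi(z)-\frac C\lambda\,e^{\lambda\omega\sqrt t-\lambda^2t/2}=q(t),
\]
where the last step uses $C=\phi(\omega)/\sqrt t$.

\emph{Step 2: $\dot y/J$ is increasing wherever $\dot y>0$.} By \eqref{eq:aT} and \eqref{eq:sampford},
\[
\lambda(\lambda-1)T=2h_K\,a(T)\le4h_K(h_K-z_K)<4 .
\]
Hence $\lambda(\lambda-1)t<4$ for all $t\in(0,T]$, and
\[
a(v+\omega)=\lambda(\lambda-1)t+a^2+a/\omega<4+\Gamma .
\]
When $v>0$, the Cauchy--Schwarz inequality gives
\[
(v+\omega)\Big(\frac1v+\frac{1+\Gamma}\omega\Big)\ge\big(1+\sqrt{1+\Gamma}\big)^2\ge4+\Gamma .
\]
So the right side of \eqref{eq:ratio} is positive.

\emph{Step 3: $\dot\Psi(T)<0$.} Evaluate all functions at $T$. By \eqref{eq:first}, the claim is $\sigma v<2h_K\omega$. By \eqref{eq:sampford}, $1/\omega<h_K-z_K$, so $v<h_K+a$. Since $\sigma=2h_K-a$, inequality \eqref{eq:aT} gives
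\[
\sigma v<2h_K^2+h_Ka-a^2\le2h_K^2+2h_K(h_K-z_K)=2h_K\omega .
\]

\emph{Step 4: $\Psi\ge\rho$ on $(0,T]$.} Suppose $\dot\Psi(t_1)>0$, that is, $\Psi\dot y/J>1$ at $t_1$. Then $\dot y>0$ on $[t_1,T]$, because $\ddot y>0$. By Step 3, $\dot\Psi$ has a first zero $t_2\in(t_1,T)$. On $[t_1,t_2]$, both $\Psi$ and $\dot y/J$ are positive and increasing. Their product therefore exceeds $1$ at $t_2$, which contradicts $\dot\Psi(t_2)=0$. So $\Psi$ is nonincreasing, and $\Psi\ge\Psi(T)\ge\rho$.

\emph{Step 5: comparison.} Since $q\le1$, we have $\ell_0^\rho=\rho\le e^y$ on $(0,T]$. If $\ell_n^\rho\le e^y$ there, then \eqref{eq:survival} and Step 4 give $\ell_{n+1}^\rho\le\rho/q\le e^y$. By induction, $\ell^\rho(T)\le e^{y(T)}=K$. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:lower}}
\begin{proof}
Put $K=2k^\ast/(1+e^{\delta^\ast})$ and $\rho=Ks^\ast/2$. Then $K\le k^\ast\le1$ and $s^\ast\le S(K)$, so Lemma~\ref{lem:half} gives $\ell^\rho(T)\le K$. Since $2-\theta s^\ast=1+e^{-\delta^\ast}$,
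\[
K-\theta\rho=k^\ast\,\frac{1+e^{-\delta^\ast}}{1+e^{\delta^\ast}}=k^\ast e^{-\delta^\ast}\le\beta .
\]
Theorem~\ref{thm:exact}(i) now gives $\Gmin\ge\theta N\rho=G^\ast/(1+e^{\delta^\ast})$. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:sharp}}
\begin{proof}
We begin with (ii). Since $\beta\le k_\beta\le\beta e^b$, we have $h(z_{k_\beta})\sim(\frac12+\kappa)\sigma$. So for large $\sigma$ we have $k_\beta<k_\sigma$ and $k^\ast=k_\beta=\beta+\theta s^\ast k^\ast$. Put
\[
\nu=\frac14-\frac{\log k^\ast}{2T}\ \longrightarrow\ \bar\nu=\frac14-\frac\kappa2\in\big(0,\tfrac14\big],
\qquad f(t)=\exp\big(-\nu T+(\tfrac12-\nu)t\big).
\]
For large $\sigma$, $f$ is a floor with $f(T)=k^\ast$.

Write $t=x^2T$ with $0<x\le1$, and $z_\pm=\sigma\big((1-\nu)x\pm\nu/x\big)$. The crossing formula for a linear boundary \cite{ks} states that
\[
\PP[\tau_f>t]=\bPhi(z_-)-e^{2\nu(1-\nu)T}\,\bPhi(z_+).
\]
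We have $e^{2\nu(1-\nu)T}\phi(z_+)=\phi(z_-)$ and $f(t)\phi(z_-)=\phi(\sigma\nu(x+1/x))$. Hence
\begin{align*}
\psi(x):=f(t)\,\PP[\tau_f>t]&=\phi\big(\sigma\nu(x+1/x)\big)\Big(\frac1{h(z_-)}-\frac1{h(z_+)}\Big),\\
s^\ast k^\ast&=\frac{\phi(2\sigma\nu)}{h(\sigma(1-2\nu))}.
\end{align*}

Let $x_0=\sqrt{\nu/(1-\nu)}$ be the zero of $z_-$. For large $\sigma$, $x_0<0.6$. Fix $x_1\in(0.7,1)$. On $[x_0,x_1]$ we have $h(z_-)\ge h(0)>\phi(0)$. For $x\le x_0$ we have
\[
\psi(x)\le f(x_0^2T)=\phi\big(\sigma\nu(x_0+1/x_0)\big)/\phi(0).
\]
Since $x+1/x$ is decreasing on $(0,1]$ and $x_1+1/x_1>2$,
\[
\sup_{x\le x_1}\psi(x)\le\phi\big(\sigma\nu(x_1+1/x_1)\big)/\phi(0)=o(s^\ast k^\ast).
\]
On $[x_1,1]$, both $z_\pm$ tend to infinity uniformly, and $x+1/x\ge2$. Therefore
\[
\limsup_{\sigma\to\infty}\frac{\sup\psi}{s^\ast k^\ast}\le\max_{x_1\le x\le1}\Big(\frac{1-2\bar\nu}{(1-\bar\nu)x-\bar\nu/x}-\frac{1-2\bar\nu}{(1-\bar\nu)x+\bar\nu/x}\Big).
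\]
As $x_1\uparrow1$, the right side tends to $2\bar\nu=\frac12-\kappa$.

Fix $c\in(\frac12-\kappa,1)$ and put $\rho=cs^\ast k^\ast$. For large $\sigma$, (F3) and $\psi(0+)=f(0)$ give $k\,\PP[Z_f>k]\le\rho$ for all $k\le k^\ast$. Since $K_\rho\le k^\ast$, Proposition~\ref{prop:price}(a) gives $G(Z_f)\le cG^\ast$. This proves (ii).

For (i), apply the above with $\kappa=0$. For large $\sigma$ we have $k^\ast=k_\beta\ge\beta$, so $s^\ast\le S(\beta)\to0$. Hence $\delta^\ast\to0$ and $k^\ast\to\beta<1$. Theorem~\ref{thm:lower} gives the matching lower limit. \qed
\end{proof}

\noindent\textbf{Remark \ref{rem:convex}}
\begin{proof}
By Jensen's inequality and Proposition~\ref{prop:price}(a),
\[
\E\min(Y_T,k)\le\E\min(X,k)\le\int_0^k\min(1,\rho/x)\,dx,
\]
which is \eqref{eq:convex}. Now fix $b$ and $\beta<1$, put $\rho=17s^\ast k^\ast/T$, and let $\sigma$ be large, so that $K_\rho\le k^\ast$. The right side of \eqref{eq:convex} minus the left is nonnegative at $k=\rho$ and has derivative $(\rho-kS(k))/k$. Since $kS(k)$ increases up to $k^\ast$, it is enough to check the inequality at $k=k^\ast$. There, with $z=z_{k^\ast}\sim\sigma/2$, the left side is
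\[
s^\ast k^\ast\Big(1+\frac{h(z)}{h(\sigma-z)}\Big)\sim2s^\ast k^\ast .
\]
Since $\log(k^\ast/\rho)\sim T/8$, the right side is asymptotic to $\frac{17}{8}s^\ast k^\ast$. \qed
\end{proof}

\end{document}
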